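# A Short Proof of Convergence for Fictitious Play by Cases in 2 × 2 Games

Claude

*Autonomous unpublished manuscript*

Two players face a sequence of independently drawn 2 × 2 games, and each best replies to the opponent's past frequencies of play. LiCalzi (1995) showed that their opinions converge almost surely if the choice probabilities are twice continuously differentiable and every fixed point of the mean dynamics is hyperbolic. We give a short, self-contained proof, based on an explicit Liapunov function and a telescoping sum. One further argument removes the hypothesis of hyperbolicity.

## 1. Introduction

A player who never meets the same game twice can still learn from experience, by pooling observations from games that look alike. Fictitious play by cases, introduced by LiCalzi (1995), is a model of such learning. The main result of that paper, its Theorem 2, says that in 2 × 2 games the players' opinions converge almost surely, under assumptions of independence, smoothness, and hyperbolicity. The difficulty is that a player's choice probability need not be monotone in his opinion. The mean dynamics may therefore have many sinks and saddles.

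Earlier work follows three lines. The first is the original proof, which divides the state space into stable manifolds. It treats sinks by a converse Liapunov theorem and a convergence lemma for stochastic approximations, and it treats separatrices by rectifying the flow.

The second line concerns games with randomly perturbed payoffs. Fudenberg and Kreps (1993) prove convergence for 2 × 2 games with a unique mixed equilibrium, and Kaniovski and Young (1995) extend this to other 2 × 2 games. Hofbauer and Sandholm (2002) use explicit Liapunov functions for games with special structure, such as zero-sum and potential games.

The third line gives the shortest general argument known to us. Benaïm and Hirsch (1999) prove convergence for perturbed 2 × 2 games with countably many equilibria; see also Benaïm (1999). Their argument rests on two substantial theorems. One says that the limit set of a stochastic approximation is chain recurrent (Benaïm, 1996). The other says that, for a planar flow which contracts area, such a set consists of equilibria. Anikushin (2026) proves a general version of the latter by means of Čech cohomology.

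We ask: *can the contraction of area be turned directly into a quantity whose expectation falls from one date to the next, up to a summable error?* It can. Adding to the mean vector field $a$ a suitable multiple of its rotation through a right angle produces a gradient. This gives a function $V$ with $\nabla V\cdot a=-|a|^2$ on the whole state space, and the theorem follows by summing the expected increments of $V$. The proof makes no use of the phase portrait or of chain recurrence, and it never compares sample paths with solutions of a differential equation. It does not even need the martingale convergence theorem. Its tools are Gronwall's inequality, differentiable dependence on initial conditions, and Green's formula on a rectangle.

Both halves of the proof have precedents. The same construction, with time reversed, appears in Lemma 3 of the preprint *Nonexistence of Critical Axisymmetric Self-Similar Euler Profiles* (2026). There it yields a $C^1$ Liapunov function for a planar field of constant positive divergence. Pedergnana and Noiray (2023) exclude closed orbits by the related device of multiplying a field by a positive definite matrix that makes it curl-free. The summation argument is standard for stochastic gradient methods; see Robbins and Siegmund (1971) and Bertsekas and Tsitsiklis (2000). Our contribution is to join the two halves. The link is a Hölder estimate for $\nabla V$, which makes the errors summable.

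Section 2 describes the process. Section 3 proves LiCalzi's theorem and then shows that independence and smoothness suffice for its conclusion. Section 4 comments on the scope of the argument. The Appendix constructs $V$.

## 2. The Learning Process

### *The Algorithm*

Let **G** be a set of 2 × 2 games, in each of which Row chooses N or S and Column chooses W or E. Each player starts with nonnegative weights on the opponent's two actions. The totals are $\eta_R>0$ for Row and $\eta_C>0$ for Column. A player's *opinion* is his or her vector of weights, normalized to sum to one. At each date $t=1,2,\ldots$:

1. A game is drawn from **G** according to a fixed distribution.
2. Each player chooses a best reply in that game to his or her current opinion, with ties settled by a fixed rule.
3. Each player adds one to the weight of the action just used by the opponent.

Let $p_t$ be the probability that Column assigns to N at date $t$, and let $q_t$ be the probability that Row assigns to W. The state $x_t=(p_t,q_t)$ lies in the square $C=[0,1]^2$. If $I_t$ and $J_t$ are the indicators that N and W are played at date $t$, then

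$$
p_{t+1}-p_t=\frac{I_t-p_t}{t+\eta_C},\qquad q_{t+1}-q_t=\frac{J_t-q_t}{t+\eta_R}. \tag{1}
$$

### *The Laws of Motion*

Let $F^R(q)$ be the probability that the game drawn leads Row to play N when his opinion is $q$. Let $F^C(p)$ be the corresponding probability that Column plays W. We use the two assumptions of LiCalzi (1995).

**Assumption 1** (Independence). *Row's payoff vectors and Column's payoff vectors are drawn independently of each other and across dates.*

**Assumption 2** (Smoothness). *The maps $F^R,F^C\colon[0,1]\to[0,1]$ are of class $C^2$. Their derivatives are denoted by $f^R$ and $f^C$.*

Let $\mathcal A_t$ be the σ-algebra generated by the history before date $t$. By Assumption 1,

$$
E[I_t\mid\mathcal A_t]=F^R(q_t),\qquad E[J_t\mid\mathcal A_t]=F^C(p_t).
$$

Define the mean vector field $a=(u,v)$ on $C$ by

$$
u(p,q)=F^R(q)-p,\qquad v(p,q)=F^C(p)-q,
$$

and let $\Phi=\{x\in C: a(x)=0\}$ be the set of fixed points. The Jacobian of $a$ has trace $-2$ and determinant $1-f^R(q)f^C(p)$. Hence a fixed point is hyperbolic exactly when $f^R(q)f^C(p)\neq1$.

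Fix a Lipschitz constant $L\ge1$ for $a$ on $C$. Throughout, the constants implied by $O(\cdot)$ are nonrandom and independent of $t$. Put $\Delta_t=x_{t+1}-x_t$. Since $|1/(t+\eta)-1/t|\le\eta/t^2$, it follows from (1) that

$$
|\Delta_t|\le\frac2t,\qquad E[\Delta_t\mid\mathcal A_t]=\frac{a(x_t)}{t}+O(t^{-2}). \tag{2}
$$

The proofs use no other property of the process.

### *An Example*

Let $Z_1,Z_2$ be independent and uniform on $(0,1)$. Suppose that the payoffs are $(1-Z_1,1-Z_2)$ at NW, $(Z_1,Z_2)$ at SE, and zero otherwise. Then $F^R(q)=q$ and $F^C(p)=p$, so $\Phi$ is the diagonal of $C$. The function $V=(p-q)^2/2$ satisfies $\nabla V\cdot a=-|a|^2$, because $a=-\nabla V$.

Now reverse the sign of Column's payoffs. Then $F^C(p)=1-p$, and the solutions of $\dot x=a(x)$ spiral towards the center of the square. The field is no longer a gradient, but the same identity holds for $V=(p-\frac12)^2+(q-\frac12)^2$. The next section rests on the fact that such a function always exists.

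## 3. Convergence of Opinions

We begin with a deterministic statement, which is proved in the Appendix.

**Theorem 1** (Liapunov Lemma). *Under Assumption 2, there are $\theta\in(0,1]$ and a $C^1$ function $V\colon C\to\mathbf R$ such that $\nabla V$ is Hölder continuous with exponent $\theta$ and*

$$
\nabla V(x)\cdot a(x)=-|a(x)|^2\qquad\text{for all }x\in C. \tag{3}
$$

We can now prove Theorem 2 of LiCalzi (1995).

**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that $f^R(q)f^C(p)\ne1$ at every $(p,q)\in\Phi$. Then, whatever the initial weights, $x_t$ converges almost surely to a (random) point of $\Phi$.*

*Proof.* We show in turn that $\sum_t|a(x_t)|^2/t$ is finite, that $a(x_t)\to0$, and that $x_t$ converges.

*Step 1.* By the mean value theorem, the Hölder continuity of $\nabla V$, and (2),

$$
V(x_{t+1})-V(x_t)=\nabla V(x_t)\cdot\Delta_t+O(t^{-1-\theta}).
$$

Taking expectations and using (2) and (3), we get

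$$
E\,V(x_{t+1})-E\,V(x_t)=-\frac{E|a(x_t)|^2}{t}+O(t^{-1-\theta}).
$$

Sum over $t$. The left side telescopes, $V$ is bounded, and the errors are summable. Therefore $\sum_tE|a(x_t)|^2/t<\infty$, and so

$$
\sum_{t=1}^\infty\frac{|a(x_t)|^2}{t}<\infty\qquad\text{almost surely.} \tag{4}
$$

Fix a history on which this series converges.

*Step 2.* Let $\varepsilon>0$ and $\delta=\varepsilon/(2L)$. By (2), $|a(x_n)-a(x_t)|\le2L(n-t)/t\le\varepsilon$ for $t\le n\le(1+\delta)t$. Thus $|a(x_t)|\ge2\varepsilon$ implies

$$
\sum_{n\ge t}\frac{|a(x_n)|^2}{n}\ \ge\ \varepsilon^2\sum_{t\le n\le(1+\delta)t}\frac1n\ \ge\ \varepsilon^2\log(1+\delta).
$$

By (4), this is impossible for large $t$. Hence $a(x_t)\to0$.

*Step 3.* Let $h(p)=F^R(F^C(p))-p$ and $P=[\liminf p_t,\limsup p_t]$. Since $p_{t+1}-p_t\to0$, every point of $P$ is a cluster point of $\{p_t\}$. Each cluster point $p$ is the first coordinate of a cluster point $(p,q)$ of $\{x_t\}$. By Step 2, $(p,q)\in\Phi$, which means that $q=F^C(p)$ and $h(p)=0$. Thus

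$$
h=0\quad\text{on }P. \tag{5}
$$

If $P$ had an interior point $p$, the corresponding fixed point $(p,q)$ would satisfy $0=h'(p)=f^R(q)f^C(p)-1$, against the hypothesis. So $p_t$ converges. Then $q_t=F^C(p_t)-v(x_t)$ converges too, and the limit of $x_t$ lies in $\Phi$. ∎

### *Degenerate Cases*

Hyperbolicity was used only after (5). It fails in the first example of Section 2, where the fixed points form a continuum. The following result covers such cases as well. We know of no earlier statement of it. Its last step is a no-crossing argument of the kind used for one-dimensional urns by Hill, Lane, and Sudderth (1980).

**Theorem 3.** *Let Assumptions 1 and 2 hold. Then, whatever the initial weights, $x_t$ converges almost surely to a (random) point of $\Phi$.*

*Proof.* Put $z_t=p_t+F^R(q_t)=2p_t+u(x_t)$. By (2) and Taylor's formula,

$$
z_{t+1}-z_t=\frac{u(x_t)+f^R(q_t)\,v(x_t)}{t}+\xi_t+O(t^{-2}),
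$$

where $\xi_t=z_{t+1}-E[z_{t+1}\mid\mathcal A_t]=O(1/t)$. The partial sums of $\sum\xi_t$ form a martingale bounded in mean square, so this series converges almost surely. Since $F^C(p)=q+v$, Taylor's formula also gives

$$
h(p)=F^R(q+v)-p=u+f^R(q)\,v+O(v^2).
$$

Consequently,

$$
z_{t+1}-z_t=\frac{h(p_t)}t+r_t,\qquad r_t=\xi_t+O\!\left(\frac{|a(x_t)|^2}{t}\right)+O(t^{-2}), \tag{6}
$$

and $\sum r_t$ converges almost surely by (4).

Fix a history on which both $\sum r_t$ and the series in (4) converge. Then $a(x_t)\to0$ and (5) holds. Suppose that $P=[m-\delta,m+\delta]$ with $\delta>0$. If $p_t,\ldots,p_{n-1}$ all lie in $P$, then (5) and (6) give

$$
2(p_n-p_t)=\sum_{k=t}^{n-1}r_k+u(x_t)-u(x_n). \tag{7}
$$

For all large $t$, the right side of (7) is less than $\delta/2$ in absolute value for every $n\ge t$. Since $m$ is a cluster point, we may choose such a $t$ with $|p_t-m|<\delta/4$. Induction on $n$ now shows that $|p_n-m|<\delta/2$ for all $n\ge t$, which contradicts $\limsup p_n=m+\delta$. Hence $p_t$ converges, and we conclude as in Theorem 2. ∎

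## 4. Concluding Remarks

The Liapunov function is the same for all initial weights, and it treats sinks, saddles, and separatrices alike. This is why the proof has no cases to distinguish. The construction depends on the state space being planar, so it says nothing about games with more actions.

We have not studied which fixed points are reached with positive probability. LiCalzi (1995) conjectures that only asymptotically stable points are reached, and Kaniovski and Young (1995) and Benaïm and Hirsch (1999) give results of this kind for their models. Some additional condition is needed when initial weights may vanish. For instance, give $Z_1$ and $Z_2$ the distribution function $2z-z^2$ in the first example of Section 2. The fixed points are then $(0,0)$ and $(1,1)$, and both are hyperbolic. The former is a saddle, yet a process started there almost surely never moves.

## Appendix

### *Proof of the Liapunov Lemma*

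We first check that the solution $\varphi_s(x)=(p(s),q(s))$ of $\dot x=a(x)$ starting at $x\in C$ stays in $C$ for $s\ge0$. Extend $F^R$ and $F^C$ beyond $[0,1]$ by their values at the endpoints. Then

$$
p(s)=e^{-s}p(0)+\int_0^se^{-(s-r)}F^R(q(r))\,dr
$$

is an average of numbers in $[0,1]$, and the same is true of $q(s)$. These solutions therefore do not depend on the extension, which we may replace by a $C^2$ one. It follows that $\varphi_s(x)$ is $C^1$ in $(s,x)$. By Gronwall's inequality,

$$
|\varphi_s(x)-\varphi_s(y)|\le e^{Ls}|x-y|\qquad(x,y\in C,\ s\ge0). \tag{8}
$$

For a field $w=(w^1,w^2)$, write $\operatorname{curl}w=\partial_pw^2-\partial_qw^1$. The function $c=\operatorname{curl}a=f^C(p)-f^R(q)$ is $C^1$ on $C$. For $0<T\le\infty$, define

$$
g_T(x)=\int_0^Te^{-2s}\,c(\varphi_s(x))\,ds,\qquad w_T=(u,v)+g_T\,(-v,u).
$$

As $T\to\infty$, $w_T$ converges uniformly to the continuous field $w=w_\infty$. Since $(-v,u)$ is orthogonal to $a$, we have $w\cdot a=|a|^2$. It remains to show that $w$ is a gradient and that it is Hölder continuous.

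*The field $w$ is a gradient.* For finite $T$, the function $g_T$ is $C^1$. Differentiate $g_T(\varphi_r(x))$ at $r=0$, using $\varphi_s\circ\varphi_r=\varphi_{s+r}$, and integrate by parts:

$$
a\cdot\nabla g_T=\int_0^Te^{-2s}\,\frac{d}{ds}(c\circ\varphi_s)\,ds=e^{-2T}\,c\circ\varphi_T-c+2g_T.
$$

Because $\operatorname{div}a=-2$, it follows that

$$
\operatorname{curl}w_T=c+a\cdot\nabla g_T+g_T\operatorname{div}a=e^{-2T}\,c\circ\varphi_T.
$$

The right side tends to zero uniformly. Applying Green's formula to $w_T$ and letting $T\to\infty$, we find that $w$ has zero circulation around each rectangle $[0,p]\times[0,q]$. We may thus define $V$ by either of the two equal expressions

$$
-V(p,q)=\int_0^pw^1(r,0)\,dr+\int_0^qw^2(p,r)\,dr=\int_0^qw^2(0,r)\,dr+\int_0^pw^1(r,q)\,dr.
$$

Differentiating the first in $q$ and the second in $p$ gives $\nabla V=-w$. Hence $V$ is $C^1$ and satisfies (3).

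*The field $w$ is Hölder continuous.* Let $\theta=1/L$. Since $c$ is Lipschitz on the bounded set $C$, there is a constant $K$ such that $|c(x)-c(y)|\le K|x-y|^\theta$ on $C$. By (8),

$$
|g_\infty(x)-g_\infty(y)|\le K\int_0^\infty e^{-2s}\left(e^{Ls}|x-y|\right)^\theta ds=K|x-y|^\theta.
$$

As $u$ and $v$ are Lipschitz, $w=-\nabla V$ is Hölder continuous with exponent $\theta$. ∎
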